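# Optimal Horizon-Free Regret for Stochastic Shortest Path with Misspecified Linear MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic shortest path (SSP) problem when the costs and transition probabilities agree with a $d$-dimensional linear MDP only up to an unknown relative error $\epsilon$. Existing horizon-free guarantees for linear MDPs need the model to be exact, and existing guarantees under misspecification pay for the error at every step. We give an algorithm whose regret over $K$ episodes is $\tilde O(dB\sqrt K+\epsilon dBK+d^3B)$ whenever $\epsilon\le 1/\tilde O(d^2)$, where $B$ bounds the expected cost of the optimal policy. No term depends on the number of states, or polynomially on the hitting time or the inverse minimum cost. We also prove a lower bound $\Omega((e^{\epsilon d/6}-1)BK)$. Together with the known $\Omega(dB\sqrt K)$ bound, it shows that both terms growing with $K$ are optimal up to logarithmic factors. The same construction rules out horizon-free guarantees when the error is measured in total variation, KL divergence or $\chi^2$ divergence. Our algorithm is computationally inefficient.

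## 1 Introduction

In the stochastic shortest path (SSP) model, a learner pays a cost at every step until it reaches a goal state, and repeats this for $K$ episodes. Episodes can be very long even when their total cost is small. A central aim is therefore a *horizon-free* regret bound. Such a bound may scale with an upper bound $B$ on the optimal expected cost, but it depends at most logarithmically on the optimal hitting time $T_\star$ and the inverse minimum cost $1/c_{\min}$.

Chen, Jain and Luo (2022) showed that this is possible in large state spaces if the environment is a linear MDP of dimension $d$. Their inefficient algorithm has regret $\tilde O(d^{3.5}B\sqrt K+d^7B^2)$, against a lower bound of $\Omega(dB\sqrt K)$ (Min et al., 2022). Their result needs the linear model to be exact. Once it is not, the horizon returns, because the standard analysis charges the model error at every step. For example, with horizon $H$ and total variation error $\zeta$, the bound of Jin et al. (2020) contains the term $\zeta dH^2K$. It is thus unclear whether horizon-free learning can tolerate any model error that is not polynomially small in the horizon.

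We show that it can when the error is *relative*, and we determine the price. Our contributions are the following.

- In Section 4 we give an algorithm with regret $\tilde O(dB\sqrt K+\epsilon dBK+d^3B)$ on every SSP whose costs and transition probabilities are within a factor $1\pm\epsilon$ of a linear MDP, for $\epsilon\le1/\tilde O(d^2)$. The algorithm does not know $\epsilon$. At $\epsilon=0$, it also lowers the factor $d^{3.5}$ above to the optimal $d$.
- We show that every algorithm suffers regret $\Omega(\epsilon dBK)$, even if it is given the linear model. Having to learn the model therefore costs only logarithmic factors in the misspecification term. In linear bandits, by contrast, it costs a factor $\sqrt d$ (Lattimore et al., 2020).
- We show that relative error cannot be replaced by the usual additive measures of error. Arbitrarily small total variation, KL or $\chi^2$ error can force regret $\Omega(BK)$.

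**Techniques.** A relative error perturbs the expectation of a function in proportion to its mean absolute deviation. Variance bounds control the sum of these deviations only up to the square root of the number of steps. In Section 3 we show that every function has $2d+1$ *levels* that account for all of its deviations. This bounds their sum by $O(d)$ local times, each of which is horizon-free.

Treating these errors as adversarial corruptions would lose another factor of $d$. To avoid this, we test how a model predicts every clipped version of a value function. The analysis cuts the value function into slices along a binary tree on its levels. Each slice is predicted from data on which its deviations sum to $O(1)$ local times, and $O(\log d)$ data sets suffice for all slices.

Several ingredients come from earlier work. From Chen et al. (2022) we take the separation of good and bad intervals, and the observation that a value function consistent with past data has small total variance on that data. We also use global optimism (Zanette et al., 2020), model elimination by test functions (Sun et al., 2019), and intervals of bounded cost (Cohen et al., 2020). Our tests follow Catoni (2012) and Zhang et al. (2021). We center the analysis at a fixed optimal value function as in Azar et al. (2017) and He et al. (2023), and we adapt to $\epsilon$ by penalized optimism in the spirit of Maillard et al. (2013).

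**Related work.** Minimax regret for tabular SSP was obtained by Cohen et al. (2021) and Tarbouriech et al. (2021). Vial et al. (2022a) introduced linear SSP. Min et al. (2022) and Di et al. (2023) treat the different linear mixture model. For exact finite-horizon linear MDPs, Zhang et al. (2024) prove a horizon-free bound of $\tilde O(d^{5.5}\sqrt K+d^{6.5})$.

Misspecified linear models are studied by Jin et al. (2020), Zanette et al. (2020), Du et al. (2020) and Vial et al. (2022b). They measure error additively, and the upper bounds grow polynomially with the horizon.

Relative perturbations of finite Markov chains are classical (O'Cinneide, 1993; Thiede et al., 2015). They are also a key tool in horizon-free tabular learning (Li et al., 2021; Zhang et al., 2022). The horizon-free perturbation bounds in this line scale with the number of states, so they do not apply here.

## 2 Preliminary

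An SSP instance has a finite state space $\mathcal S$, a finite action space $\mathcal A$, an initial state $s_{\rm init}$ and a goal $g\notin\mathcal S$. The sizes of these spaces never enter our bounds. Write $\mathcal X=\mathcal S\times\mathcal A$ and $\mathcal S_+=\mathcal S\cup\{g\}$. Playing $x\in\mathcal X$ costs $c(x)\in[c_{\min},1]$ and leads to a state drawn from a distribution $P_x$ on $\mathcal S_+$.

Each episode runs from $s_{\rm init}$ to $g$. We number steps consecutively across episodes. At step $t$ the learner plays $x_t=(s_t,a_t)$, then observes $c_t=c(x_t)$ and $s'_t\sim P_{x_t}$.

**Learning objective.** We assume that $c_{\min}>0$ and that some policy is proper, meaning that it reaches $g$ almost surely from every state. Then the optimal expected cost $V^\star$ is attained by a stationary proper policy $\pi^\star$. It satisfies $V^\star(g)=0$ and $V^\star(s)=\min_a\{c(s,a)+P_{s,a}V^\star\}$ (Bertsekas and Tsitsiklis, 1991), where $P_xf$ denotes the expectation of $f$ under $P_x$. If the $K$ episodes take $T$ steps, the regret is
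$$R_K=\sum_{t=1}^Tc_t-KV^\star(s_{\rm init}).$$

**Misspecified linear SSP.** The learner knows a feature map $\phi:\mathcal X\to\mathbb R^d$. Let $\mathcal L=\{x\mapsto\phi(x)^\top w:w\in\mathbb R^d\}$. A *linear model* consists of a nonnegative cost function $c'\in\mathcal L$ and a transition function $P'$ such that $x\mapsto P'_x(s')$ lies in $\mathcal L$ for every $s'\in\mathcal S_+$.

**Assumption 1.** There is a linear model $(\bar c,\bar P)$ such that for all $x\in\mathcal X$ and $s'\in\mathcal S_+$,
$$|c(x)-\bar c(x)|\le\epsilon\,\bar c(x),\qquad |P_x(s')-\bar P_x(s')|\le\epsilon\,\bar P_x(s').$$

We call $(\bar c,\bar P)$ the *reference model*. Neither it nor $\epsilon$ is known. For example, the transition condition holds if $P_x(s')\propto\bar P_x(s')e^{r(x,s')}$ for an arbitrary function $r$ with $|r|\le\epsilon/4\le1/4$. The true kernel may have full rank, and we need no norm constraints.

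For every $f$, the function $x\mapsto\bar P_xf$ lies in $\mathcal L$. In particular, $\mathcal L$ contains the constants. For $\epsilon<1$, the reference model has positive costs and the same proper policies as the true instance. We denote its optimal value function by $\bar V$.

**Key parameters and notations.** Let $B_\star=\max_sV^\star(s)$, and let $T_\star$ be the largest expected hitting time of $\pi^\star$. The learner knows $K$, $c_{\min}$ and some $B\ge\max\{1,B_\star\}$. We write $z_+=\max\{z,0\}$, and $[z]_J$ for the projection of $z$ onto an interval $J$. The symbol $\lesssim$ hides absolute constants. The notation $\tilde O$ also hides logarithms of $d,B,K,1/c_{\min}$ and $1/\delta$, where $\delta\in(0,1)$ is the failure probability.

For $f:\mathcal S_+\to\mathbb R$, define
$$D_x(f)=\bar P_x|f-\bar P_xf|,\qquad \mathbb V_x(f)=\bar P_x(f-\bar P_xf)^2.$$
A time subscript abbreviates the pair played at that time, as in $\bar P_t=\bar P_{x_t}$. For every constant $z$,
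$$|P_xf-\bar P_xf|\le\epsilon\,\bar P_x|f-z|,\qquad D_x(f)\le2\bar P_x|f-z|.\tag{1}$$
For every interval $J$, we also have $D_x([f]_J)\le2D_x(f)$ and $\mathbb V_x([f]_J)\le\mathbb V_x(f)$.

## 3 Controlling Relative Errors with Few Levels

By (1), replacing $P$ with $\bar P$ at step $t$ changes the expectation of $f$ by at most $\epsilon D_t(f)$. To bound the sum of these errors, define for each level $u\in\mathbb R$
$$U_x(f,u)=\bar P_x(f-u)_+-(\bar P_xf-u)_+.$$
The sum of this quantity along a trajectory is a discrete local time of $f$ at $u$. It telescopes as in Tanaka's formula.

Let $\mu_x=\bar P_xf$. Then $U_x(f,u)$ equals $\bar P_x(f-u)_+$ for $u\ge\mu_x$, and $\bar P_x(u-f)_+$ for $u\le\mu_x$. As a function of $u$, it is therefore nonnegative, 1-Lipschitz and unimodal, with maximum $D_x(f)/2$ at $\mu_x$. It vanishes outside $[\min f,\max f]$, and its integral is $\mathbb V_x(f)/2$.

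The peaks $\mu_x$ may all be different. Nevertheless, a few levels capture a constant fraction of each of them.

**Lemma 1.** For every $f:\mathcal S_+\to\mathbb R$ there is a nonempty set $\mathcal U(f)\subseteq[\min f,\max f]$ of at most $2d+1$ points such that
$$D_x(f)\le8\max_{u\in\mathcal U(f)}U_x(f,u)\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Only pairs with $D_x=D_x(f)>0$ matter. For these, let
$$I_x=[l_x,r_x]=\{u:U_x(f,u)\ge D_x/8\}.$$
By the Lipschitz property, $\mu_x-l_x$ and $r_x-\mu_x$ are at least $3D_x/8$. We show that no $2d+2$ of these intervals are pairwise disjoint. Repeatedly selecting the smallest right endpoint, and discarding the intervals that contain it, then hits every interval with at most $2d+1$ points.

Suppose that $2d+2$ intervals are disjoint. Pair them from left to right, and let $J_1,\dots,J_{d+1}$ be the convex hulls of the pairs. Put $\psi_k(z)=\operatorname{dist}(z,\mathbb R\setminus J_k)$. The $d+1$ functions $x\mapsto\bar P_x\psi_k(f)$ lie in $\mathcal L$, so they are linearly dependent. Hence some nontrivial combination $\psi=\sum_k\alpha_k\psi_k$ satisfies $\bar P_x\psi(f)=0$ for all $x$.

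Rescale so that $\alpha_k=1=\max_i|\alpha_i|$ for some $k$, and write $J_k=[l,r]$. The hulls are disjoint, so $\psi$ is 1-Lipschitz. It equals $\min\{z-l,r-z\}$ on $J_k$. Therefore, with $u=(l+r)/2$,
$$\psi(z)\ge\min\{z-l,r-z\}=z-l-2(z-u)_+\qquad\text{for all }z\in\mathbb R.$$
Let $I_x$ and $I_y$ be the left and right intervals of the $k$-th pair. Either $u\ge r_x$ or $u\le l_y$. In the first case,
$$0=\bar P_x\psi(f)\ge\mu_x-l_x-2U_x(f,u)\ge\tfrac38D_x-\tfrac28D_x>0,$$
a contradiction. The second case is symmetric. ∎

Bending a value function slightly at its levels absorbs the model error. The proof is in Appendix A.

**Lemma 2.** Let $\epsilon\le1/(100d)$. For every $V:\mathcal S_+\to[0,\infty)$ there is a continuous piecewise linear $\psi:\mathbb R\to\mathbb R$, with $\psi(0)=0$ and slopes in $[1+\epsilon,1+49d\epsilon]$, such that $P_x\psi(V)\le\psi(\bar P_xV)$ for all $x$. Moreover, $(1-49d\epsilon)\bar V\le V^\star$.

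## 4 An Optimal Horizon-Free Algorithm

In the algorithm and its analysis, all costs are divided by $2B$. The two theorems are stated in the original units. After rescaling, $c$ and $V^\star$ are at most $1/2$. For $\epsilon\le 1/(100d)$, both $\bar c$ and $\bar V$ are then at most $1$, by Assumption 1 and Lemma 2.

A *candidate* $M=(c^M,P^M,V^M)$ is a linear model with $c^M\le1$, together with a function $V^M:\mathcal S_+\to[0,1]$ satisfying
$$V^M(g)=0,\qquad V^M(s)=\min_aQ^M(s,a),\qquad\text{where } Q^M(x)=c^M(x)+P^M_xV^M.$$
The set $\mathcal M$ of candidates is compact and contains $\bar M=(\bar c,\bar P,\bar V)$.

For sufficiently large absolute constants $A_1,A_2,A_3,A_4$, chosen in this order, set
$$N=\Big\lceil\Big(\frac{A_4dBK}{c_{\min}\delta}\Big)^4\Big\rceil,\quad L=\ln N,\quad\iota=A_1dL,\quad\kappa=A_2dL^4,\quad\epsilon_0=\frac1{A_3d^2L^3}.$$
Algorithm 1 keeps one *copy* of a confidence set for each tolerance $\epsilon_j=2^{-j}\epsilon_0$, where $j=0,\dots,\lceil\log_2K\rceil$. Each copy uses only its own data.

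> **Algorithm 1: Optimism with Level Tests**
>
> **Initialize:** $\Omega_j=\mathcal M$ and $\mathcal T_j=\emptyset$ for every $j$.
>
> **While** fewer than $K$ episodes are complete:
>
> 1. At the current state $\sigma$, choose $j$ and $M\in\Omega_j$ minimizing $V^M(\sigma)+\kappa\epsilon_j$.
> 2. Play $a_t\in\arg\min_aQ^M(s_t,a)$ until $g$ is reached or the cost since Line 1 is at least $15L$. These steps form an *interval* of copy $j$. Add them to $\mathcal T_j$.
> 3. Remove from $\Omega_j$ every candidate that violates (2) or (3).

**Confidence Set.** Let $\mathcal V=\{V^M:M\in\mathcal M\}$. It contains $0$, since $(0,\bar P,0)$ is a candidate. Our test functions are the clipped differences
$$\mathcal F=\{[V-V']_{[l,r]}:V,V'\in\mathcal V,\ -1\le l\le r\le1\}.$$
Our class $\mathcal H$ of weights consists of all functions on $\mathcal X$ of the form
$$h=\big[\max\{q_1,q_2\}\big]_{[0,1]}\cdot\Big[\frac{q_3}{\max\{q_4-q_5^2,\,1/N\}}\Big]_{[-\lambda,\lambda]},$$
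where $q_1,\dots,q_5\in\mathcal L$ have sup norm at most $2N$, and $0\le\lambda\le1/16$. We call the first factor a *gate*. It selects part of the data. The second factor can express a prediction error divided by a variance. The class $\mathcal H$ is closed under negation and contains all constants in $[-1/16,1/16]$.

Let $\rho_\eta(y)=y-2\eta|y|-2y^2$. Copy $j$ keeps $M$ only if
$$|c_i-c^M(x_i)|\le\epsilon_jc^M(x_i)\qquad\text{for all }i\in\mathcal T_j,\tag{2}$$
$$\sum_{i\in\mathcal T_j}\rho_{\epsilon_j}\Big(h(x_i)\big(f(s_i')-P^M_if\big)\Big)\le\iota\qquad\text{for all }f\in\mathcal F,\ h\in\mathcal H.\tag{3}$$
These are closed conditions, so the minimum in Line 1 is attained. If all copies are empty, the learner acts arbitrarily. With high probability this does not happen, because $\bar M$ survives in every copy with $\epsilon_j\ge\epsilon$ (Lemma 3).

**Update Conditions.** A new candidate is chosen at the start of each episode and whenever an interval exhausts its cost budget. The latter event indicates a large Bellman error (Lemma 4). The penalty $\kappa\epsilon_j$ offsets the extra error permitted by a loose tolerance. This is why $\epsilon$ need not be known.

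**Regret Guarantee.** The following is our main result. It is proved in Appendix B.

**Theorem 1.** Suppose Assumption 1 holds with $\epsilon\le\epsilon_0$. With probability at least $1-\delta$, Algorithm 1 completes all $K$ episodes and
$$R_K\lesssim dBL^4\sqrt K+\epsilon dBL^4K+d^3BL^7.$$

The proof reduces the regret to the Bellman errors of the chosen candidates in the reference model:
$$Q^M-\bar c-\bar PV^M=(c^M-\bar c)+(P^M-\bar P)\bar V+(P^M-\bar P)(V^M-\bar V).\tag{4}$$
The first term is controlled directly by (2). The second involves the fixed function $\bar V$, and slicing it at its levels gives the two leading terms (Lemma 8). The third involves a changing function whose local time is bounded in terms of the total Bellman error itself (Lemma 7). It can be absorbed when $\epsilon d^2$ is small.

If $c_{\min}=0$ and a bound $\bar T\ge T_\star$ is known, one can add $1/(\bar TK)$ to every cost and rescale. This preserves Assumption 1 and adds at most $1$ to the regret. Theorem 1 then holds with logarithmic dependence on $\bar T$.

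**Lower bounds.** Already for $\epsilon=0$, expected regret $\Omega(dB\sqrt K)$ is unavoidable (Min et al., 2022; Chen et al., 2022). The misspecification term is optimal too.

**Theorem 2.** Let $d\ge2$, $B\ge1$, $\epsilon\in(0,1]$, $\theta\in(0,1/B]$ and $K\ge16(1+6/(\epsilon d))^2$. For every algorithm there is a two-action instance satisfying Assumption 1 on which, with probability at least $1/2$,
$$R_K\ge\tfrac13\big(e^{\epsilon d/6}-1\big)BK\ge\tfrac1{18}\epsilon dBK.$$
This holds even if the algorithm is given $\epsilon$ and $(\bar c,\bar P)$. The instance has $B_\star=B$, $T_\star=B/c_{\min}=1+d(d-1)/\theta$, $c=\bar c$, and $\|P_x-\bar P_x\|_1\le\theta$ for all $x$.

Taking $\theta=1/B$ matches the misspecification term of Theorem 1 up to logarithms of $d,B,K$ and $1/\delta$.

Now take $d=2$ and $\epsilon=1$. Then
$$\mathrm{KL}(P_x\|\bar P_x)\le\chi^2(P_x\|\bar P_x)\le\|P_x-\bar P_x\|_1\le\theta,$$
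yet the regret is at least $BK/9$ however small $\theta$ is. Under any of these measures of error, a misspecification term of the form $\theta^{\alpha}\,\mathrm{poly}(d,B,\ln T_\star,\ln K)\,K$ is therefore impossible in a horizon-free bound, for every $\alpha>0$.

## 5 Conclusion

Horizon-free learning in SSP does not require an exact linear model. A small relative error $\epsilon$ costs $\tilde\Theta(\epsilon dB)$ per episode, on top of the optimal statistical term, and a single algorithm attains both.

Our upper bound needs $\epsilon\le1/\tilde O(d^2)$, while the lower bound becomes exponential only for $\epsilon\gg1/d$. The intermediate range remains open. It is also open whether the same guarantee is possible with a computationally efficient algorithm. Finally, unlike the horizon-free algorithm of Chen et al. (2022), ours takes $B$ as input.

## A Omitted Details for Section 3

*Proof of Lemma 2.* Let $F(z)=\sum_{u\in\mathcal U(V)}(z-u)_+$. The levels are nonnegative, so $F(0)=0$. The slopes of $F$ lie in $[0,3d]$, and Lemma 1 gives
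$$\bar P_xF(V)-F(\bar P_xV)=\sum_{u\in\mathcal U(V)}U_x(V,u)\ge D_x(V)/8.$$
Define $\psi_\pm(z)=z\pm\epsilon(49dz-16F(z))$. The slopes of $\psi_+$ lie in $[1+\epsilon,1+49d\epsilon]$, and those of $\psi_-$ lie in $[1-49d\epsilon,1-\epsilon]$. By the last display,
$$\bar P_x\psi_+(V)\le\psi_+(\bar P_xV)-2\epsilon D_x(V),\qquad\bar P_x\psi_-(V)\ge\psi_-(\bar P_xV)+2\epsilon D_x(V).$$
Both functions are 2-Lipschitz, so (1) gives $|(P_x-\bar P_x)\psi_\pm(V)|\le2\epsilon D_x(V)$. Hence
$$P_x\psi_+(V)\le\psi_+(\bar P_xV),\qquad P_x\psi_-(V)\ge\psi_-(\bar P_xV).$$
This proves the first claim with $\psi=\psi_+$.

Now take $V=\bar V$. For every $x=(s,a)$,
$$\psi_-(\bar V(s))\le\psi_-\big(\bar c(x)+\bar P_x\bar V\big)\le(1-\epsilon)\bar c(x)+\psi_-(\bar P_x\bar V)\le c(x)+P_x\psi_-(\bar V).$$
Iterating along the proper policy $\pi^\star$ gives $\psi_-(\bar V)\le V^\star$. Finally, $\psi_-(\bar V)\ge(1-49d\epsilon)\bar V$. ∎

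## B Omitted Details for Section 4

**Truncating the interaction.** We stop the run after $N$ steps if it has not finished, so its last interval may be cut short. We bound the cost of this stopped run. In Appendix B.5 we show that, with high probability, the limit is not reached.

**Notations.** In B.1–B.4 and Appendix C, fix a copy $j$ and let $\eta=\max\{\epsilon,\epsilon_j\}\le\epsilon_0$. Let $\epsilon_\star$ be the smallest tolerance that is at least $\epsilon$, so $\epsilon_\star\le2\epsilon+1/K$.

Number the intervals of this copy $1,\dots,n$. Interval $m$ has steps $\mathcal I_m$, initial state $\sigma_m$, final state $\sigma'_m$, cost $C_m\le16L$ and candidate $M_m$. Write
$$V_m=V^{M_m},\qquad\Delta_mf(x)=P_x^{M_m}f-\bar P_xf,\qquad\mathcal I_{<m}=\bigcup_{k<m}\mathcal I_k.$$
Note that $\Delta_mf\in\mathcal L$. Let $n'$ be the number of intervals with $\sigma'_m\ne g$.

For a sequence $(z_t)$, define the subadditive quantity
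$$\operatorname{Err}(z)=\sum_{m=1}^n\min\Big\{1,\sum_{t\in\mathcal I_m}|z_t|\Big\}.$$
For $t\in\mathcal I_m$, let $b_t=Q^{M_m}(x_t)-\bar c_t-\bar P_tV_m$, and put $E=\operatorname{Err}(b)$.

Until $A_2$ is fixed in B.5, hidden constants may depend on $A_1$ but not on $A_2,A_3,A_4$. By the choice of $A_3$, we may assume that $\eta d^2L^2$ is smaller than any given absolute constant.

### B.1 Two High-Probability Events

**Lemma 3.** With probability at least $1-\delta/2$, the following holds for every copy, every $m\le n+1$, every $f\in\mathcal F$ and every $h\in\mathcal H$. With $y_i=h(x_i)(f(s'_i)-\bar P_if)$ and sums over $i\in\mathcal I_{<m}$,
$$\sum\rho_\epsilon(y_i)\le\iota,\tag{5}$$
$$\sum(\eta|y_i|+y_i^2)\le\iota+2\sum\big(\eta|h(x_i)|D_i(f)+h(x_i)^2\mathbb V_i(f)\big).\tag{6}$$

*Proof.* Fix the copy, $f$ and $h$. Let $\mathbb E_i$ condition on everything before $s'_i$ is drawn. This includes which copy plays step $i$.

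We have $|y_i|\le1/8$. By (1) and $\bar P\le2P$, we also have $\mathbb E_iy_i\le2\epsilon\,\mathbb E_i|y_i|$. Thus $y'_i=y_i-2\epsilon|y_i|$ has nonpositive conditional mean, and $(y_i')^2\le2y_i^2$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, we get $\mathbb E_ie^{\rho_\epsilon(y_i)}\le1$.

Next, $Y_i=\eta|y_i|+y_i^2$ lies in $[0,1]$. Using $P\le(1+\epsilon)\bar P$,
$$\mathbb E_ie^{Y_i}\le1+(e-1)\mathbb E_iY_i\le\exp\big(2\eta|h(x_i)|D_i(f)+2h(x_i)^2\mathbb V_i(f)\big).$$
By Ville's inequality for nonnegative supermartingales, (5) and (6) hold at all times with $\iota/2$ in place of $\iota$, except with probability $2e^{-\iota/2}$.

It remains to cover $\mathcal F$ and $\mathcal H$. The sup-norm ball of radius $R$ in $\mathcal L$ has an $\alpha$-net of size $(1+2R/\alpha)^d$. Each $V^M$ is a 1-Lipschitz function of $Q^M\in\mathcal L$, and $\|Q^M\|_\infty\le2$. Each $h$ is an $O(N^4)$-Lipschitz function of $(q_1,\dots,q_5,\lambda)$. Hence both classes have $1/N$-nets of size $e^{O(dL)}$.

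Passing to a net point changes each of the at most $N$ summands by $O(1/N)$. A union bound over the nets and the $O(L)$ copies proves the lemma when $A_1$ is large. ∎

On this event, $\bar M$ is never removed from the copy with tolerance $\epsilon_\star$. Line 1 therefore guarantees, for every interval of every copy,
$$V_m(\sigma_m)+\kappa\epsilon_j\le\bar V(\sigma_m)+\kappa\epsilon_\star.\tag{7}$$

**Lemma 4.** With probability at least $1-\delta/2$, every copy satisfies $n'\le E+1$ and
$$\sum_{m=1}^n\big(C_m-V_m(\sigma_m)\big)\lesssim LE+\epsilon dn+L^{3/2}\sqrt n.$$

*Proof.* Condition on the history before interval $m$. Apply Lemma 2 to $V_m$ and let $\Psi=\psi(V_m)$, which takes values in $[0,2]$. Since $a_t$ is greedy, $\bar P_tV_m=V_m(s_t)-\bar c_t-b_t$ for $t\in\mathcal I_m$. The slope bounds and $c_t\le(1+\epsilon)\bar c_t$ give
$$P_t\Psi\le\psi\big(V_m(s_t)-\bar c_t-b_t\big)\le\Psi(s_t)-c_t+2|b_t|.\tag{8}$$

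It follows that $1+P_t\Psi\le(1+\Psi(s_t))\exp(2|b_t|-c_t/3)$. By optional stopping,
$$\mathbb E\exp\Big(\frac{C_m}3-2\sum_{t\in\mathcal I_m}|b_t|\Big)\le3.$$
The whole run has at most $N$ intervals. By Markov's inequality, the exponent is at most $3L$ in all of them, except with probability $3/N^2\le\delta/4$. An interval that misses the goal and is not cut short has $C_m\ge15L$, and hence $\sum_{t\in\mathcal I_m}|b_t|\ge1$. This proves $n'\le E+1$.

Let $X_m$ be the sum of $c_t-2|b_t|$ over those $t\in\mathcal I_m$ for which $\sum_{i\in\mathcal I_m,\,i\le t}|b_i|\le1$. These steps form an initial segment, and membership is decided before $s'_t$ is drawn. By (8) and optional stopping,
$$\mathbb EX_m\le\Psi(\sigma_m)\le V_m(\sigma_m)+49d\epsilon.$$
Also $-2\le X_m\le16L$. Considering whether the segment is the whole interval gives
$$C_m\le X_m+18L\min\Big\{1,\sum_{t\in\mathcal I_m}|b_t|\Big\}.$$
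Apply Azuma's inequality with a union bound over the copies and $n\le N$. Except with probability $\delta/4$, the sum $\sum_mX_m$ exceeds the sum of its conditional means by at most $O(L\sqrt{nL})$. ∎

From now on we work on the events of Lemmas 3 and 4. The rest of the upper bound is deterministic.

### B.2 Consequences of the Tests

**Lemma 5.** Let $f_0\in\mathcal V-\mathcal V$, $f=[f_0]_{[l,r]}\in\mathcal F$ and $v(x)=\max\{\mathbb V_x(f_0),1/N\}$. Let $m\le n$ and $e=-\Delta_mf$. For every gate $\omega$ and every $\lambda\in(0,1]$,
$$\sum_{i\in\mathcal I_{<m}}\omega(x_i)\min\Big\{\frac{e(x_i)^2}{v(x_i)},\lambda|e(x_i)|\Big\}\lesssim\iota+\eta\lambda\sum_{i\in\mathcal I_{<m}}\omega(x_i)D_i(f).$$

*Proof.* The weight $h=\frac{\omega}{72}[e/v]_{[-\lambda,\lambda]}$ lies in $\mathcal H$, with $q_3=e/72$, $q_4=\bar Pf_0^2$ and $q_5=\bar Pf_0$. Define $y_i$ as in Lemma 3, and let $z_i=h(x_i)e(x_i)\in[0,1/8]$.

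The function $\rho_\eta$ is nonincreasing in $\eta$. Since $M_m$ passed (3), we have $\sum\rho_\eta(y_i+z_i)\le\iota$. Applying (5) to $-h$ gives $\sum\rho_\eta(-y_i)\le\iota$. On the other hand,
$$\rho_\eta(y_i+z_i)+\rho_\eta(-y_i)\ge z_i(1-2\eta-4z_i)-4\eta|y_i|-6y_i^2\ge\frac{z_i}3-6(\eta|y_i|+y_i^2).$$
Summing and using (6),
$$\sum z_i\le24\iota+36\eta\sum|h(x_i)|D_i(f)+36\sum h(x_i)^2\mathbb V_i(f).$$
Since $\mathbb V_x(f)\le v(x)$ and $|h|v\le|e|/72$, the last term is at most $\frac12\sum z_i$. The claim follows from $|h|\le\lambda\omega/72$ and $he=\frac{\omega}{72}\min\{e^2/v,\lambda|e|\}$. ∎

### B.3 Bounding Local Times

Define
$$W_m(f)=\sup_u\sum_{i\in\mathcal I_{<m}}U_i(f,u),\qquad G(W)=\eta dW+\sqrt{\iota W}+\iota.$$
Because $\eta d$ is small, an inequality $W\lesssim Z+G(W)$ with $Z\ge0$ implies $W\lesssim Z+\iota$. We call this step *absorption*.

**Lemma 6.** Let $f\in\mathcal V-\mathcal V$, $m\le n+1$ and $W=W_m(f)$. With sums over $i\in\mathcal I_{<m}$:

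(a) $\sum D_i(f)\le24dW$ and $\sum\mathbb V_i(f)\le4W$.

(b) $\big|\sum(f'(s'_i)-\bar P_if')\big|\lesssim G(W)$ for every $f'=[f]_{[l,r]}\in\mathcal F$.

(c) $\sum|\Delta_mf(x_i)|\lesssim G(W)$ if $m\le n$.

(d) $W\lesssim\iota+\sum(f(s_i)-\bar P_if)_++\sum_{k<m}(f(\sigma'_k)-f(\sigma_k))_+$.

*Proof.* (a) The first bound follows from Lemma 1. The second follows by integrating $U_i(f,u)$ over $u\in[-1,1]$.

(b) Apply (5) and (6) to $f'$ and the constant weights $\pm\lambda$. Together with (a), this bounds the left side by $O(\iota/\lambda+\eta dW+\lambda W)$. Optimize over $\lambda\in(0,1/16]$.

(c) Apply Lemma 5 with $f_0=f$ and $\omega=1$. Since $\lambda|e|\le\min\{e^2/v,\lambda|e|\}+\lambda^2v$ and $\sum v(x_i)\le4W+1$, the left side is $O(\iota/\lambda+\eta dW+\lambda W)$. Optimize over $\lambda\in(0,1]$.

(d) It suffices to consider $u\in[-1,1]$. Let $f_u=(f-u)_+=[f]_{[u,1]}-u$. Then
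$$U_i(f,u)=\big(\bar P_if_u-f_u(s'_i)\big)+\big(f_u(s'_i)-f_u(s_i)\big)+\big(f_u(s_i)-(\bar P_if-u)_+\big).$$
The first terms sum to $O(G(W))$ by (b). The second terms telescope within interval $k$ to at most $(f(\sigma'_k)-f(\sigma_k))_+$. The third term is at most $(f(s_i)-\bar P_if)_+$. Take the supremum over $u$ and apply absorption. ∎

We also need a bound on cost errors. By (2) and Assumption 1, for every $m\le n$,
$$\sum_{i\in\mathcal I_{<m}}|c^{M_m}(x_i)-\bar c_i|\le4\eta\sum_{i\in\mathcal I_{<m}}c_i\lesssim\eta Ln.\tag{9}$$

**Lemma 7.** Let
$$\bar W=Ln+\iota,\qquad W'=LE+\kappa\epsilon_\star n+\eta dLn+L^{3/2}\sqrt{dn}+\iota.$$
Then $W_m(\bar V)\lesssim\bar W$ for $m\le n+1$, and $W_m(V_m-\bar V)\lesssim W'$ for $m\le n$.

*Proof.* The first claim follows from Lemma 6(d), since $\bar V(s_i)-\bar P_i\bar V\le\bar c_i\le2c_i$ and $0\le\bar V\le1$.

For the second, let $f=V_m-\bar V$ and $\gamma_i=\bar c_i+\bar P_i\bar V-\bar V(s_i)\ge0$. We bound the two sums in Lemma 6(d).

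*The sum over steps.* Since $V_m(s_i)\le Q^{M_m}(x_i)$, identity (4) gives
$$(f(s_i)-\bar P_if)_+\le\gamma_i+|c^{M_m}(x_i)-\bar c_i|+|\Delta_m\bar V(x_i)|+|\Delta_mf(x_i)|.$$
By (9) and Lemma 6(c), the last three terms sum over $\mathcal I_{<m}$ to $O(G(\bar W)+G(W_m(f)))$.

The $\gamma_i$ are nonnegative, so we may extend their sum to all steps of the copy. Telescoping, Lemma 6(b) and $\bar c_i\le(1+2\epsilon)c_i$ then give
$$\sum_i\gamma_i\le\sum_{k=1}^n\big(C_k-\bar V(\sigma_k)\big)+n'+O(G(\bar W)).$$

*The sum over intervals.* The set $\Omega_j$ only shrinks, so $M_m$ was available in every interval $k<m$. Hence $V_m(\sigma_k)\ge V_k(\sigma_k)$. By (7), the quantity $\bar V(\sigma_k)-V_k(\sigma_k)+\kappa\epsilon_\star$ is nonnegative for every $k\le n$. For $k<m$ it therefore bounds $(-f(\sigma_k))_+$. Since $f(g)=0$ and $f\le1$,
$$\sum_{k<m}(f(\sigma'_k)-f(\sigma_k))_+\le n'+\sum_{k=1}^n\big(\bar V(\sigma_k)-V_k(\sigma_k)\big)+\kappa\epsilon_\star n.$$

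When we add the two bounds, the terms $\bar V(\sigma_k)$ cancel. The total is at most
$$\sum_{k=1}^n\big(C_k-V_k(\sigma_k)\big)+2n'+\kappa\epsilon_\star n+O\big(G(\bar W)+G(W_m(f))\big).$$
Now use Lemma 4 and $G(\bar W)\lesssim\eta dLn+L\sqrt{dn}+\iota$. Lemma 6(d) gives $W_m(f)\lesssim W'+G(W_m(f))$, and absorption finishes the proof. ∎

### B.4 Bounding the Bellman Errors

The deviations of $\bar V$ can sum to order $d\bar W$. The next lemma avoids paying this factor of $d$ on top of the dimension of the regression.

**Lemma 8.** Let $z_t=\Delta_m\bar V(x_t)$ for $t\in\mathcal I_m$. Then
$$\operatorname{Err}(z)\lesssim dL^{5/2}\sqrt n+\eta dL^3n+d^2L^3.$$

*Proof.* **Slicing.** Let $p=\lceil\log_2(2d+2)\rceil$. Choose $0=u_0\le u_1\le\dots\le u_{2^p}=1$ containing all of $\mathcal U(\bar V)$, with repetitions allowed. The intervals $[u_{k-1},u_k]$, in order, are the leaves of a complete binary tree. Each internal node is the union of its children.

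Write $\mu_x=\bar P_x\bar V$, and assign each $x$ to a leaf $J_0(x)$ containing $\mu_x$. For $k=1,\dots,p$, let $J_k(x)$ be the sibling of the depth-$k$ node on the path to this leaf. The intervals $J_0(x),\dots,J_p(x)$ tile $[0,1]$. Hence $\sum_k[\bar V]_{J_k(x)}$ differs from $\bar V$ by a constant, and
$$\Delta_m\bar V(x)=\sum_{k=0}^p\Delta_m[\bar V]_{J_k(x)}(x).\tag{10}$$

We define $2p+1$ groups of state-action pairs. For $k=0$, the only group is $\mathcal X$. For each $k\ge1$ there are two groups, according to whether the depth-$k$ node of $x$ is a left or a right child.

**Each slice has small deviation on its group.** Fix $k$, one of its groups $\mathcal G$, and $x\in\mathcal G$. Write $J=J_k(x)=[l,r]$. We claim that some gate $\omega$ equals $1$ on $\mathcal G$ and satisfies
$$\omega(y)D_y([\bar V]_J)\le16\big(U_y(\bar V,l)+U_y(\bar V,r)\big)+2/N\qquad\text{for all }y\in\mathcal X.\tag{11}$$
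If $\mu_y\le l+1/N$, then (1) gives
$$D_y([\bar V]_J)\le2\bar P_y(\bar V-l)_+\le2U_y(\bar V,l)+2/N.$$
Symmetrically, if $\mu_y\ge r-1/N$, then $D_y([\bar V]_J)\le2U_y(\bar V,r)+2/N$.

For $k\ge1$, take the gate
$$\omega(y)=\big[1+N\max\{l-\mu_y,\ \mu_y-r\}\big]_{[0,1]}.$$
It vanishes unless one of these two cases applies, so (11) holds. The depth-$k$ nodes of members of $\mathcal G$ are all left children or all right children, and $J$ is of the opposite kind. Thus every $y\in\mathcal G$ has $\mu_y\le l$ or $\mu_y\ge r$, so $\omega(y)=1$.

For $k=0$, take $\omega=1$. Only the case $\mu_y\in(l,r)$ remains. No level lies strictly inside a leaf, so Lemma 1 and unimodality give
$$D_y([\bar V]_J)\le2D_y(\bar V)\le16\max\{U_y(\bar V,l),U_y(\bar V,r)\}.$$
This proves the claim.

**Summing over a group.** By (11) and Lemma 7, $\sum_i\omega(x_i)D_i([\bar V]_J)\lesssim\bar W$. Set
$$v_i=\max\{\mathbb V_i(\bar V),1/N\},\qquad\lambda=\frac{\iota}{\iota+\eta\bar W}.$$
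For $t\in\mathcal I_m$ with $x_t\in\mathcal G$, let $e_t=\Delta_m[\bar V]_{J_k(x_t)}\in\mathcal L$. Lemma 5 with $f_0=\bar V$ gives
$$\sum_{i\in\mathcal I_{<m}:\,x_i\in\mathcal G}\min\{e_t(x_i)^2/v_i,\ \lambda|e_t(x_i)|\}\lesssim\iota.$$
Also $\sum_iv_i\lesssim\bar W$ by Lemma 6(a). Apply Lemma 10 (Appendix C) to the steps with $x_t\in\mathcal G$. The contribution of this group to $\operatorname{Err}(z)$ through (10) is at most a constant times
$$\sqrt{\iota dL\bar W}+dL(\iota+\eta\bar W)\lesssim dL^{3/2}\sqrt n+\eta dL^2n+d^2L^2.$$
Sum over the $2p+1\lesssim L$ groups. ∎

**Lemma 9.** $E\lesssim dL^{5/2}\sqrt n+\eta dL^3n+\kappa\epsilon_\star n/L+d^3L^4$.

*Proof.* Split $b_t$ as in (4) and use subadditivity. By (9) and the last statement of Lemma 10, the first term contributes $O(dL(1+\eta Ln))$. Lemma 8 bounds the second.

For the third, Lemmas 6(c) and 7 give
$$\sum_{i\in\mathcal I_{<m}}|\Delta_m(V_m-\bar V)(x_i)|\lesssim G(W')\qquad\text{for all }m\le n.$$
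By Lemma 10, its contribution is at most
$$O(dL\,G(W'))=O\big(\eta d^2LW'+(dL)^{3/2}\sqrt{W'}+d^2L^2\big)\le\frac{W'}{2L}+O(d^3L^4).$$
The last step uses the smallness of $\eta d^2L^2$ and the AM-GM inequality. Finally,
$$\frac{W'}{2L}=\frac E2+O\big(\kappa\epsilon_\star n/L+\eta dn+\sqrt{Ldn}+d\big).$$
Move $E/2$ to the left side. ∎

### B.5 Proof of Theorem 1

Write $n_j,n'_j$ for the counts of copy $j$, and let $n_{\rm tot}=\sum_jn_j$. Every interval either opens an episode or follows an interval that missed the goal. Hence $n_{\rm tot}\le K+\sum_jn'_j$. For the same reason, the sum of $\bar V$ over the initial states of all intervals is at most $K\bar V(s_{\rm init})+\sum_jn'_j$.

Combine this with (7) and Lemmas 4 and 9, using $\max\{\epsilon,\epsilon_j\}\le\epsilon_\star+\epsilon_j$:
$$\sum_tc_t-K\bar V(s_{\rm init})\le\sum_j\Big[O\Big(dL^{7/2}\sqrt{n_j}+(\epsilon_j+\epsilon_\star)dL^4n_j+\kappa\epsilon_\star n_j+d^3L^5\Big)-\kappa\epsilon_jn_j\Big].$$
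The hidden constant does not depend on $A_2$. Fix $A_2$ so large that the penalty cancels the term $O(\epsilon_jdL^4n_j)$. There are $O(L)$ copies, so Cauchy–Schwarz gives
$$\sum_tc_t-K\bar V(s_{\rm init})\lesssim dL^4\sqrt{n_{\rm tot}}+\epsilon_\star dL^4n_{\rm tot}+d^3L^6.\tag{12}$$

Next we bound $n_{\rm tot}$. For large $A_3$, Lemmas 4 and 9 and AM-GM give $n'_j\le n_j/2+O(d^3L^5)$. Therefore $n_{\rm tot}\le2K+O(d^3L^6)$.

Substitute this into (12). Use $\epsilon_\star\le\min\{\epsilon_0,2\epsilon+1/K\}$, and $\bar V\le V^\star+49d\epsilon$ from Lemma 2. We obtain
$$\sum_tc_t-KV^\star(s_{\rm init})\lesssim dL^4\sqrt K+\epsilon dL^4K+d^3L^7.\tag{13}$$

Each rescaled cost is at least $c_{\min}/(2B)$. By (13), the stopped run has $O(d^3BKL^7/c_{\min})$ steps, which is less than $N$ when $A_4$ is large. So the run was not truncated, and all $K$ episodes finished. Multiplying (13) by $2B$ proves the theorem. ∎

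### B.6 Proof of Theorem 2

**The instance.** Let $k=d-1$ and $p=1/(2+2\epsilon)$. Besides $s_{\rm init}$, the states are pairs $(i,z)$ of a position $i\in\{1,\dots,k\}$ and a context $z\in\{1,\dots,Z\}$. The context is redrawn uniformly at every step. Position $0$ is the goal. Both actions at $s_{\rm init}$ lead to position $k$.

Each context has a hidden good action $a^\star(z)$. From $(i,z)$, the position
- stays at $i$ with probability $1-\theta$;
- moves to $i-1$ with probability $\theta p'$;
- moves to $\min\{i+1,k\}$ with probability $\theta(1-p')$.

Here $p'=(1+\epsilon)p=1/2$ for the good action, and $p'=(1-\epsilon)p$ for the other. Every step costs $c_{\min}=B/(1+k(k+1)/\theta)\le\min\{1,B/3\}$.

The feature is the $i$-th standard basis vector at position $i$, and the $d$-th at $s_{\rm init}$. The reference model has the same costs and uses $p'=p$ for both actions. It is linear. Since $p\le1-p$, Assumption 1 holds. Moreover, $\|P_x-\bar P_x\|_1\le2\theta\epsilon p\le\theta$.

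**Hitting times.** Consider the walk with a fixed $p'$, and let $\varrho=(1-p')/p'$. The expected time $\tau_i$ to pass from $i$ to $i-1$ satisfies $\tau_k=1/(\theta p')$ and $\tau_i=1/(\theta p')+\varrho\tau_{i+1}$ for $i<k$. So the expected time from $k$ to the goal is
$$\frac1{\theta p'}\sum_{i=1}^k\sum_{i'=0}^{i-1}\varrho^{\,i'}.$$
For $p'=1/2$ this equals $k(k+1)/\theta$. The value of always playing the good action increases with the position, so this policy satisfies the Bellman optimality equation. The stated values of $B_\star$ and $T_\star$ follow. The optimal cost from position $k$ is $B'=B-c_{\min}\ge2B/3$.

For $p'=p$ we have $\varrho=1+2\epsilon$. The exponents in the double sum have average $(k-1)/3$. By Jensen's inequality, the expected cost of this walk is $rB'$, where
$$r\ge(1+\epsilon)(1+2\epsilon)^{(k-1)/3}\ge(1+2\epsilon)^{k/3}\ge e^{\epsilon d/6}.$$
The expected remaining time is largest at position $k$. The hitting time $\tau$ therefore satisfies $\mathbb E\tau^2\le2(\mathbb E\tau)^2$, and the cost has variance at most $(rB')^2$.

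By Chebyshev's inequality, the total cost of $K$ independent such walks is at least $KB'+K(r-1)B'/2$, except with probability
$$\frac{4r^2}{K(r-1)^2}\le\frac4K\Big(1+\frac6{\epsilon d}\Big)^2\le\frac14.$$

**The learner follows this walk.** Draw the good actions independently and uniformly. When a context first appears, its good action is independent of the history. Until some context repeats, the learner's position can therefore be coupled with the walk with $p'=p$.

Choose $n$ so that $K$ such walks finish within $n$ steps with probability at least $7/8$. Then take $Z\ge4n^2$, so the first $n$ contexts are distinct with probability at least $7/8$. Altogether, with probability at least $1/2$,
$$R_K\ge K(r-1)B'/2\ge\tfrac13\big(e^{\epsilon d/6}-1\big)BK.$$
Some fixed choice of $a^\star$ attains this probability. The reference model does not depend on $a^\star$, so revealing it changes nothing. ∎

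## C Auxiliary Lemma

The following potential bound uses the uncertainty weights of He et al. (2022) and Zhou and Gu (2022). Here the weights appear only in the analysis.

**Lemma 10.** Let $\mathcal T$ be a subset of the steps of a copy, and let $\beta\ge1$ and $\lambda\in(0,1]$. For each $t\in\mathcal T$, let $v_t\ge1/N$ and let $e_t\in\mathcal L$ satisfy $\|e_t\|_\infty\le2$. Suppose that for every $m$ and every $t\in\mathcal T\cap\mathcal I_m$,
$$\sum_{i\in\mathcal T\cap\mathcal I_{<m}}\min\{e_t(x_i)^2/v_i,\ \lambda|e_t(x_i)|\}\le\beta.$$
Then
$$\sum_m\min\Big\{1,\sum_{t\in\mathcal T\cap\mathcal I_m}|e_t(x_t)|\Big\}\lesssim\sqrt{\beta dL\sum_{t\in\mathcal T}v_t}+\frac{\beta dL}\lambda.$$
In particular, the left side is $O(\beta dL)$ if $\sum_{i\in\mathcal T\cap\mathcal I_{<m}}|e_t(x_i)|\le\beta$ for all such $m$ and $t$.

*Proof.* We may assume that the features span $\mathbb R^d$, since otherwise we can decrease $d$. Take as a basis $d$ features with maximal absolute determinant, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). In these coordinates, Cramer's rule gives $\|\phi(x)\|_\infty\le1$ for all $x$. Moreover, $e_t=\phi^\top w_t$ with $\|w_t\|_\infty\le2$.

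Write $\phi_t=\phi(x_t)$. For $t\in\mathcal T$, define recursively
$$\Lambda_t=\frac Id+\sum_{i\in\mathcal T,\,i<t}\frac{\phi_i\phi_i^\top}{\nu_i},\qquad r_t=\|\phi_t\|_{\Lambda_t^{-1}},\qquad\nu_t=\max\{v_t,\ \sqrt\beta\,r_t/\lambda\}.$$
Let $\Lambda_{(m)}$ be this matrix at the start of interval $m$. Fix $t\in\mathcal T\cap\mathcal I_m$ and put $\alpha=\|w_t\|_{\Lambda_{(m)}}$. For $i\in\mathcal T\cap\mathcal I_{<m}$ we have $|e_t(x_i)|\le r_i\alpha$, so
$$\frac{e_t(x_i)^2}{\nu_i}\le\max\Big\{1,\frac\alpha{\sqrt\beta}\Big\}\min\Big\{\frac{e_t(x_i)^2}{v_i},\ \lambda|e_t(x_i)|\Big\}.$$
Summing gives $\alpha^2\le4+\max\{\beta,\alpha\sqrt\beta\}$. Hence $\alpha\le3\sqrt\beta$.

Step $t$ multiplies the determinant by $1+z_t$, where $z_t=r_t^2/\nu_t$. The trace never exceeds $1+dN^2$, so
$$\sum_{t\in\mathcal T}\ln(1+z_t)\le d\ln(1+dN^2)\lesssim dL.$$
Thus the determinant more than doubles in only $O(dL)$ intervals. Each of them contributes at most $1$.

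In every other interval, $z_t\le1$ and $\Lambda_t\preceq2\Lambda_{(m)}$. Over the steps of these intervals, we therefore have $\sum z_t\lesssim dL$ and $|e_t(x_t)|\le3\sqrt{2\beta}\,r_t$. The two cases in the definition of $\nu_t$ give
$$r_t\le\sqrt{v_tz_t}+\sqrt\beta\,z_t/\lambda.$$
Summing and applying Cauchy–Schwarz proves the main bound. For the last statement, take $v_t=1/N$ and $\lambda=1$. ∎
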